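# The Price of Heterophily: Tight Dimension Bounds for Graph Reconstruction Above Cross-Class Density One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the dimension that inner-product embeddings need to reconstruct a dense graph in terms of its homophily ratio $\rho$. Suppose that the graph has $|C|\ge2$ classes of $n$ nodes each, that $\rho\le1/2$, and that at most a $\beta$ fraction of the cross-class pairs are unlinked, where $\beta\le1/2-\gamma$ for a fixed $\gamma>0$. With $N=\min\{n,1/(|C|\rho)\}$, *every* such graph needs dimension
$$\Omega\big(\min\{N,\ \max\{\beta^{-3},\,N^{2/3}\beta^{-1/3}\}\}\big),$$
and some graphs attain this order. The threshold $1/2$ is sharp: at $\beta=1/2$, some graphs need only dimension $O(\sqrt N)$. For every fixed positive cross-class density, the dimension is still at least a positive power of $N$. The lower bounds assume nothing about the encoder, norms, margins or precision.

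## Introduction

The GRNN paper calls a graph reconstructable when every node's embedding has a larger inner product with its neighbors than with its non-neighbors. Its guarantees for contextual features require $\rho>1/|C|$. It proposes nearly orthogonal random features (NORF) to remove this requirement, and concludes that suitable aggregation weights give dimension $O(\log|V|)$ on assortative and disassortative graphs alike.

We ask how far any model can remove the dependence on $\rho$. Complete bipartite graphs and random graphs are known to need linear dimension (Fiduccia et al., 1998; Reiterman et al., 1989). These examples leave open whether low homophily is itself an obstacle. In particular, they do not say whether dropping one percent of the edges could make the dimension logarithmic.

We show that low homophily is an obstacle for all dense graphs with equal classes. When the cross-class density is at least $1/2+\gamma$, we determine the least possible dimension up to a constant factor. The main tool is a Lorentz transformation that centers an arbitrary embedding and bounds almost all of its norms without changing the graph. Section A gives the results and proofs, and Section B discusses earlier work.

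## A Proofs

### A.1 Notations

Table 1: Notations

| symbol | description | symbol | description |
|---|---|---|---|
| $G(V,E)$ | A simple undirected graph | $C$ | The set of classes |
| $n$ | The size of each class | $\rho$ | The fraction of edges inside classes |
| $p$ | The fraction of cross-class pairs that are linked | $\beta$ | An upper bound on $1-p$ |
| $\alpha$ | The within-class density, see (1) | $N$ | A lower bound on $1/\alpha$ |
| $\mathbf h_i$ | The embedding of node $i$ | $\dim(G)$ | The least reconstructing dimension |

### A.2 Summary of Theoretical Results

For $N,\beta>0$, let
$$\Phi(N,\beta)=\min\{N,\ \max\{\beta^{-3},\,N^{2/3}\beta^{-1/3}\}\}.$$

Table 2: Bounds on $\dim(G)$ for graphs with equal classes and $\alpha\le 1/N$. The first three rows assume $p\ge1-\beta\ge\frac12+\gamma$. Constants may depend on $\gamma$ and $p_0$, but not on the number of classes.

| regime | every graph needs | some graph attains | Theorems |
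|---|---|---|---|
| $\beta\le N^{-1/3}$ | $\Omega(N)$ | $O(N)$ | 1, 2 |
| $N^{-1/3}\le\beta\le N^{-1/4}$ | $\Omega(\beta^{-3})$ | $O(\beta^{-3})$ | 1, 2 |
| $\beta\ge N^{-1/4}$ | $\Omega(N^{2/3}\beta^{-1/3})$ | $O(N^{2/3}\beta^{-1/3})$ | 1, 2 |
| $p\ge1/2$ | $\Omega(N^{c})$ | $O(N^{1/2})$ | 3, 4 |
| $p\ge p_0$, with $p_0$ small and fixed | $\Omega(N^{c/\log^2(2/p_0)})$ | $N^{O(\log\log(1/p_0)/\log(1/p_0))}$ | 4 |

Here $c>0$ is an absolute constant. For example, deleting any $n^{5/3}$ edges from $K_{n,n}$ leaves its dimension linear. Deleting a suitable one percent of the edges lowers it to order $n^{2/3}$, and deleting 49 percent cannot lower the order further.

### A.3 Detailed Discussions

**Definition 1.** *Vectors $\mathbf h_i\in\mathbb R^d$ reconstruct $G$ if $\mathbf h_i^\top\mathbf h_j>\mathbf h_i^\top\mathbf h_k$ for all distinct $i,j,k$ with $ij\in E$ and $ik\notin E$. The least such $d\ge1$ is $\dim(G)$.*

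This is the criterion in Proposition 1 of the GRNN paper. It lets each node have its own threshold, and it passes to induced subgraphs. Our constructions meet a stronger condition. We call $G$ *spherical in $\mathbb R^d$* if there are vectors of equal length in $\mathbb R^d$ and a single threshold such that two nodes are linked exactly when their inner product exceeds it.

Let $G$ have $|C|\ge2$ classes of size $n$. Choose a class uniformly, and then two of its nodes uniformly and independently. We write $\alpha$ for the probability that they are equal or linked. For $p>0$, counting edges gives
$$\alpha=\frac1n+p\,(|C|-1)\frac{\rho}{1-\rho}.\tag{1}$$
Thus $1/\alpha$ has order $\min\{n,1/(|C|\rho)\}$ when $\rho\le1/2$ and $p$ is bounded below.

We write $x\cdot y$ for $x^\top y$, and $\|X\|_3$ for the $\ell_3$ norm of the eigenvalues of a symmetric matrix. For $R>1$, let $M(d,R)$ be the largest number of vectors in $\mathbb R^d$ with squared lengths at least $R$ and pairwise inner products at most 1. In the lower bounds we assume $d\ge2$, which changes only the constants.

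### A.4 Proof of Proposition 1

We begin with facts about one independent set. The bounds in (c) are weak forms of results of Levenshtein (1979) and Balla (2023). We need the weighted inequalities behind them.

**Proposition 1.** *Let $y_1,\dots,y_m\in\mathbb R^d$ satisfy $|y_i|^2\le L$ and $y_i\cdot y_j\le1$ for $i\ne j$. For weights $\omega_i\in[0,1]$, put*
$$S_k=\sum_{i,j}\omega_i\omega_j(y_i\cdot y_j)^k=\Big|\sum_i\omega_iy_i^{\otimes k}\Big|^2\ge0 .$$

*(a) For $\lambda\ge1$, we have $(2\lambda-1)S_2\le\lambda^2S_0+(2\lambda-\lambda^2)S_1+mL(L+\lambda)^2$.*

*(b) We have $S_2\le4d^{1/3}(m+Lm^{1/3})^2$.*

*(c) We have $M(d,R)\le8d^2/R$ for $\sqrt{2d}\le R\le d$, and $M(d,4d^{2/3})\le8d$.*

*(d) If vectors $x_i\in\mathbb R^d$ have pairwise inner products less than 1, and $|z|\le1$, then at most $d+1$ of them satisfy $x_i\cdot z\ge1$.*

*Proof.* (a) Consider
$$g(s)=(1-s)(s+\lambda)^2=\lambda^2+(2\lambda-\lambda^2)s-(2\lambda-1)s^2-s^3.$$
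We have $g(y_i\cdot y_j)\ge0$ for $i\neq j$, and $g(|y_i|^2)\ge-L(L+\lambda)^2$. Sum with weights $\omega_i\omega_j$ and use $S_3\ge0$.

(b) Let $X_{ij}=\sqrt{\omega_i\omega_j}\,y_i\cdot y_j$, let $u=(\sqrt{\omega_i})_i$, and put $Y=uu^\top+LI$. The matrix $W=Y-X$ has nonnegative entries, so $\operatorname{tr}W^3\ge0$. Its positive and negative spectral parts therefore satisfy $\|W_-\|_3\le\|W_+\|_3$. Since $W\preceq Y$, eigenvalue monotonicity gives $\|W_+\|_3\le\|Y\|_3$. Finally, $0\preceq X\preceq Y+W_-$, so
$$\|X\|_3\le2\|Y\|_3\le2(m+Lm^{1/3}).\tag{2}$$
As $X$ has rank at most $d$, we have $S_2=\operatorname{tr}X^2\le d^{1/3}\|X\|_3^2$.

(c) Shrink all $m$ vectors to squared length $R$, which keeps their inner products at most 1. Take unit weights and $L=R$, so that $\operatorname{tr}X=mR$.

For the first bound, let $\lambda=R^2/d\ge2$. Then $S_2\ge(\operatorname{tr}X)^2/d=\lambda m^2$, and (a) gives $\lambda(\lambda-1)m\le R(R+\lambda)^2$. Hence $m\le2(d+R)^2/R\le8d^2/R$.

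For $R=4d^{2/3}$, (2) gives $mR\le d^{2/3}\|X\|_3\le mR/2+2d^{2/3}Rm^{1/3}$. Hence $m\le8d$.

(d) Two such vectors satisfy $(x_i-z)\cdot(x_j-z)<1-2+1=0$. At most $d+1$ vectors in $\mathbb R^d$ can have pairwise negative inner products. □

### A.5 Proof of Proposition 2

**Proposition 2.** *Let a bipartite graph be reconstructed in $\mathbb R^d$, and let $R>1$. There are vectors $y_i\in\mathbb R^d$ and weights $\omega_i\in[0,1]$ with the following properties.*

*(i) For distinct nodes of positive weight, $y_i\cdot y_j>1$ if they are linked, and $y_i\cdot y_j<1$ otherwise.*

*(ii) We have $|y_i|^2\le4R$ for all $i$, and $y_i=0$ when $\omega_i=0$.*

*(iii) We have $\sum_i\omega_iy_i=0$, where the sum runs over both sides.*

*(iv) On each side, at most $M(d,R)+3d$ nodes have $\omega_i\ne1$.*

*Proof. A common threshold.* Choose $t_i$ with $\mathbf h_i\cdot\mathbf h_j>t_i$ for the neighbors $j$ of $i$, and $\mathbf h_i\cdot\mathbf h_j<t_i$ for all other $j\ne i$. On one side, the nodes with $t_i\le0$ have pairwise negative inner products, so there are at most $d+1$ of them. Give them weight zero and set them aside.

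For the other nodes, put $x_i=\mathbf h_i/\sqrt{t_i}$. Since $\sqrt{t_it_j}$ lies between $t_i$ and $t_j$, we have $x_i\cdot x_j>1$ on edges and $x_i\cdot x_j<1$ on non-edges. After a slight rescaling, we may assume that $|x_i|\ne1$ for all $i$. If at most $d+1$ nodes remain on each side, zero weights and zero vectors satisfy the claim. We assume otherwise.

*Changing the origin.* Equip $\mathbb R^{d+1}$ with the form $[(x,s),(x',s')]=x\cdot x'-ss'$. Put $v_i=(x_i,1)$ and $\kappa_i=[v_i,v_i]\neq0$. For $|z|<1$, let
$$o=\frac{(z,1)}{\sqrt{1-|z|^2}},\qquad \tau_i=-[v_i,o]=\frac{1-x_i\cdot z}{\sqrt{1-|z|^2}}.$$
The points $o$ form one sheet of the hyperboloid $[o,o]=-1$. Its tangent space at $o$ is $o^\perp$. The form is positive definite there, so we identify $o^\perp$ with Euclidean $\mathbb R^d$.

When $\tau_i>0$, define $y_i=v_i/\tau_i-o\in o^\perp$. Then
$$y_i\cdot y_j=1+\frac{x_i\cdot x_j-1}{\tau_i\tau_j},\qquad |y_i|^2=1+\frac{\kappa_i}{\tau_i^2}.\tag{3}$$
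These vectors therefore represent the same edges and non-edges.

Let $s_i=\sqrt{\kappa_i/(R-1)}$ if $\kappa_i>0$, and $s_i=\sqrt{-\kappa_i}$ otherwise. In the second case $\tau_i\ge s_i$ for every $z$, because $1-|x_i||z|\ge\sqrt{(1-|x_i|^2)(1-|z|^2)}$. Thus $0<\tau_i<s_i$ implies $|y_i|^2>R$, which happens for at most $M(d,R)$ nodes per side. By Proposition 1(d), at most $d+1$ nodes per side have $\tau_i\le0$. Both counts hold for every $z$.

*Choosing the origin.* Take a continuous $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. Let $f(u)=\int_{1/2}^u\varphi(t)\,dt/t$ for $u\ge1/2$, and $f(u)=0$ otherwise. The function
$$F(z)=\sum_if(\tau_i/s_i)$$
is nonnegative and continuously differentiable.

For each unit vector $z_0$, Proposition 1(d) provides a node with $x_i\cdot z_0<1$. For this node, $\tau_i\to\infty$ as $z\to z_0$. Hence $F$ tends to infinity at the boundary and attains a minimum in the open ball.

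At a minimizer, put $\omega_i=\varphi(\tau_i/s_i)$, and set $y_i=0$ for all nodes of weight zero. The derivative of $F$ along $\xi\in o^\perp$ is $-\sum_i\omega_i\,y_i\cdot\xi$, which gives (iii). A positive weight implies $\tau_i>s_i/2$, so (3) gives (i) and (ii). The counts above give (iv), since $2(d+1)\le3d$. □

For a bipartite graph with sides $A$ and $B$, we will write
$$P_k=\sum_{i\in A}\omega_iy_i^{\otimes k},\qquad Q_k=\sum_{j\in B}\omega_jy_j^{\otimes k}.$$
Then $Q_1=-P_1$, and Proposition 1 applies to each side with any $L\ge4R$.

### A.6 Proof of Proposition 3

**Proposition 3.** *A bipartite graph on $\nu$ nodes that is reconstructed in $\mathbb R^d$ has at most $\nu^2/8+50d^{3/2}\nu$ edges.*

*Proof.* Apply Proposition 2 with $R=\sqrt{2d}$, and put $L=6\sqrt d$. By Proposition 1(c), each side has at most $9d^{3/2}$ nodes with $\omega_i\ne1$. These nodes meet at most $9d^{3/2}\nu$ edges. The number $E'$ of other edges satisfies
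$$4E'\le\sum_{i\in A,\,j\in B}\omega_i\omega_j(1+y_i\cdot y_j)^2=P_0Q_0-2|P_1|^2+P_2\cdot Q_2.$$
Proposition 1(a) with $\lambda=1$ gives
$$P_2\cdot Q_2\le\frac{|P_2|^2+|Q_2|^2}2\le\frac{P_0^2+Q_0^2}2+|P_1|^2+\frac{\nu L(L+1)^2}2 .$$
Since $P_0+Q_0\le\nu$ and $L(L+1)^2\le294d^{3/2}$, we obtain $E'\le\nu^2/8+37d^{3/2}\nu$. □

### A.7 Proof of Proposition 4

**Proposition 4.** *Let $0<\beta\le1/128$. A bipartite graph with $m$ nodes on each side and at least $(1-\beta)m^2$ edges needs dimension $\Omega(\Phi(m,\beta))$.*

*Proof.* Let the graph be reconstructed in $\mathbb R^d$. We may assume $m\ge300d$, because $\Phi(m,\beta)\le m$. Proposition 3 gives $m\le205d^{3/2}$.

Apply Proposition 2 with any $R$ for which $M(d,R)+3d\le m/2$. Then $P_0,Q_0\ge m/2$. Draw $(i,j)\in A\times B$ with probability proportional to $\omega_i\omega_j$, and let $Z=y_i\cdot y_j$. Centering gives $\mathbb EZ\le0$, and the edge count gives $\Pr(Z\le1)\le4\beta$. By Cauchy–Schwarz,
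$$\tfrac12\le\mathbb EZ_+\le\mathbb EZ_-\le\sqrt{4\beta\,\mathbb EZ^2}.$$
Thus $P_2\cdot Q_2=P_0Q_0\,\mathbb EZ^2\ge m^2/(64\beta)$. On at least one side, therefore,
$$S_2\ge\lambda m^2,\qquad\text{where }\lambda=\frac1{64\beta}\ge2.\tag{4}$$
We use (4) with two values of $R$.

First take $R=300d^2/m$. It lies in $[\sqrt{2d},d]$ and is admissible by Proposition 1(c). With $L=4R$, Proposition 1(a) and (4) yield
$$\lambda^2m/2\le L(L+\lambda)^2\le2L^3+2L\lambda^2.$$
Since $L\le m/8$, we get $\lambda^2m\le8L^3$. Substituting the values of $L$ and $\lambda$ gives $d=\Omega(m^{2/3}\beta^{-1/3})$.

Next take $R=4d^{2/3}$, which is also admissible by Proposition 1(c). Now $L=4R\le m^{2/3}$, so Proposition 1(b) gives $S_2\le16d^{1/3}m^2$. Together with (4), this gives $d\ge(1024\beta)^{-3}$. □

### A.8 Proof of Proposition 5

Lower densities require higher moments. The next inequality bounds an intermediate moment of the inner product when a very high moment is bounded and no direction carries much variance.

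**Proposition 5.** *Let $k\ge2$ be even, let $m\ge k$ be an integer, and put $\ell=km$ and $\eta=(11k/m)^{\ell/2}$. Let $r,r'$ be independent copies of a finitely supported random vector. If $\mathbb E(r\cdot r')^{2\ell}\le2^{2\ell}$ and $\mathbb E\,rr^\top\preceq\eta I$, then*
$$\mathbb E(r\cdot r')^k\le2(176k/m)^{k/4}.$$

*Proof.* Put $a=\mathbb E(r\cdot r')^k$ and $T=\mathbb E\,r^{\otimes k}$. The polynomial $u\mapsto T\cdot u^{\otimes k}$ is nonnegative. Let $\operatorname{Sym}$ average a tensor over all permutations of its $\ell$ slots. Jensen's inequality gives
$$a^m\le\mathbb E(T\cdot r^{\otimes k})^m=\operatorname{Sym}(T^{\otimes m})\cdot\mathbb E\,r^{\otimes\ell}.$$
Since $|\mathbb E\,r^{\otimes\ell}|^2=\mathbb E(r\cdot r')^\ell\le2^\ell$, Cauchy–Schwarz gives
$$a^{2m}\le2^\ell\,|\operatorname{Sym}(T^{\otimes m})|^2=2^\ell\,\mathbb E_H\,t(H).\tag{5}$$
Here $H$ is a bipartite multigraph with $m$ vertices on each side. It is formed by giving each vertex $k$ slots and matching the left slots to the right slots uniformly at random. We have written $t(H)=\mathbb E\prod_{uv\in E(H)}r_u\cdot r_v$, with an independent copy of $r$ at each vertex. Hölder's inequality gives $|t(H)|\le2^\ell$.

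Suppose that $H$ has an edge $uv$ of multiplicity one. Conditional on the vectors at all other vertices, the product has the form $(r_u\cdot r_v)f(r_u)g(r_v)$. The bound on $\mathbb E\,rr^\top$ implies $|\mathbb E f(r)r|^2\le\eta\,\mathbb Ef^2$, and likewise for $g$. The conditional expectation is therefore at most $\eta(\mathbb Ef^2\,\mathbb Eg^2)^{1/2}$ in absolute value. Now $f^2g^2$ is a product of $2(\ell-1)$ inner products. Averaging and applying the inequalities of Jensen and Hölder gives $|t(H)|\le\eta2^\ell$.

It remains to bound the probability that $H$ has no such edge. Label each left slot by the right vertex matched to it. There are $\ell!/(k!)^m\ge(m/e)^\ell$ equally likely labelings. If no edge has multiplicity one, each left vertex sees at most $k/2$ labels. The number of these labelings is at most
$$\Big(\tbinom m{k/2}(k/2)^k\Big)^m\le(emk/2)^{\ell/2}.$$
Their probability is at most $(e^3k/2m)^{\ell/2}\le\eta$. Hence (5) gives $a^{2m}\le2\cdot4^\ell\eta$, and taking roots completes the proof. □

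### A.9 Proof of Proposition 6

**Proposition 6.** *There is an absolute constant $K$ with the following property. For $0<\mu\le1/4$, a bipartite graph with $\nu$ nodes and at least $\mu\nu^2$ edges that is reconstructed in $\mathbb R^d$ satisfies $\nu=O_\mu\big(d^{K\log^2(1/\mu)}\big)$.*

*Proof.* Pass to a nonempty induced subgraph maximizing $|E|/|V|^{3/2}$. It retains at least a $\mu^2$ fraction of the nodes and still satisfies the density assumption. It suffices to bound its size, which we again call $\nu$. By maximality,
$$\text{every set of }f\nu\text{ nodes spans at most }f^{3/2}|E|\text{ edges.}\tag{6}$$

Put $\varepsilon=10^{-3}$. Let $k$ be the least even integer with $2^{1-k}\le\varepsilon\mu/2$, and let $m=176(2/\varepsilon)^4k$. Define $\ell$ and $\eta$ as in Proposition 5, so that $\ell=O(\log^2(1/\mu))$. Put $L=6\sqrt d$. We assume that $\nu\ge K_\mu L^{2\ell+1}$, with $K_\mu$ sufficiently large, and derive a contradiction.

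*Bounding a high moment.* Apply Proposition 2 with $R=\sqrt{2d}$. At most $18d^{3/2}$ weights differ from 1, so the total weight is at least $\nu/2$. On either side, $S_{2\ell+1}\ge0$ implies
$$\sum_{i,j}\omega_i\omega_j|y_i\cdot y_j|^{2\ell+1}\le2\sum_{i,j}\omega_i\omega_j(y_i\cdot y_j)_+^{2\ell+1}\le2(\nu^2+\nu L^{2\ell+1})\le4\nu^2.$$
Since $s^{2\ell}\le1+|s|^{2\ell+1}$, both $|P_{2\ell}|^2$ and $|Q_{2\ell}|^2$ are at most $5\nu^2$. Draw $y,y'$ independently from all nodes, with probabilities proportional to the weights. Then
$$\mathbb E(y\cdot y')^{2\ell}=\frac{|P_{2\ell}+Q_{2\ell}|^2}{(P_0+Q_0)^2}\le80\le2^{2\ell}.$$

*Projecting to bounded dimension.* The matrix $\Sigma=\mathbb E\,yy^\top$ has $\operatorname{tr}\Sigma^2=\mathbb E(y\cdot y')^2\le4$. Its eigenvectors with eigenvalue above $\eta$ thus span a space $\mathcal H$ of dimension at most $4/\eta^2$. Write $y_i=z_i+r_i$ with $z_i\in\mathcal H$ and $r_i\perp\mathcal H$.

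The tensor $\mathbb E\,r^{\otimes2\ell}$ is an orthogonal projection of $\mathbb E\,y^{\otimes2\ell}$, so $\mathbb E(r\cdot r')^{2\ell}\le2^{2\ell}$. Proposition 5 gives $\mathbb E(r\cdot r')^k\le2(\varepsilon/2)^k$. By Markov's inequality,
$$\Pr(|r\cdot r'|\ge\varepsilon)\le2^{1-k}\le\varepsilon\mu/2.\tag{7}$$

Choose $O_\mu(1)$ unit vectors in $\mathcal H$ such that every unit vector of $\mathcal H$ has inner product at least $1/(1+\varepsilon)$ with one of them. If $|z_i|>1+\varepsilon$, then $y_i$ has inner product at least 1 with a chosen vector. By Proposition 1(d), there are only $O_\mu(d)$ such nodes.

Call a node *exceptional* if $\omega_i\ne1$ or $|z_i|>1+\varepsilon$. There are $O_\mu(d^{3/2})$ exceptional nodes, which is at most $\varepsilon\mu\nu/(2L)$ for large $K_\mu$. Call an edge $ij$ *good* if neither end is exceptional and $|r_i\cdot r_j|<\varepsilon$. By (7), at least $(1-\varepsilon)|E|$ edges are good. By (6), the set $U$ of their endpoints has at least $(1-\varepsilon)\nu$ nodes.

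A good edge has $z_i\cdot z_j>1-\varepsilon$. Hence $1-2\varepsilon\le|z_i|\le1+\varepsilon$ on $U$, and the unit vectors $u_i=z_i/|z_i|$ satisfy $u_i\cdot u_j\ge1-3\varepsilon$ on good edges. From $\sum_i\omega_iz_i=0$ we also obtain
$$\Big|\sum_{i\in U}u_i\Big|\le2\varepsilon\nu+\sum_{i\notin U}\omega_i|z_i|\le2\varepsilon\nu+(1+\varepsilon)\varepsilon\nu+\sqrt L\,\frac{\varepsilon\mu\nu}{2L}\le4\varepsilon\nu.$$

*Finding a sparse cut.* Split $U$ by a uniformly random hyperplane through the origin, into parts of sizes $f_1\nu$ and $f_2\nu$. Unit vectors at angle $\theta$ are separated with probability $\theta/\pi$, and
$$\frac{1-\cos\theta}\pi\le\frac\theta\pi\le\sqrt{\frac{1-\cos\theta}2}.$$
The lower bound gives
$$\mathbb E[2f_1f_2]\ge\frac{|U|^2-|\sum_{i\in U}u_i|^2}{\pi\nu^2}\ge\frac14.$$
Since $\sqrt{f_1}\le1-f_2/2$ and $\sqrt{f_2}\le1-f_1/2$, we have $f_1^{3/2}+f_2^{3/2}\le1-f_1f_2$. By (6), the expected number of edges inside the two parts is at most $7|E|/8$.

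On the other hand, each good edge is cut with probability at most $\sqrt{3\varepsilon/2}$. The same expectation is therefore at least $(1-\varepsilon)(1-\sqrt{3\varepsilon/2})|E|>0.95|E|$, a contradiction. □

### A.10 Proof of Proposition 7

Sampling transfers the bounds from bipartite graphs to graphs of low homophily.

**Proposition 7.** *Let $G$ have equal classes, and let $m\ge1$ be an integer.*

*(a) $G$ has an induced bipartite subgraph with at most $m$ nodes per side and at least $(p-2m\alpha)m^2$ edges.*

*(b) If $m\alpha\le1/32$ and $p\ge1-\beta$ with $\beta>0$, then $G$ has an induced bipartite subgraph with exactly $m$ nodes per side and at least $(1-8\beta)m^2$ edges.*

*Proof.* Choose two distinct classes uniformly, and draw $m$ nodes from each, independently and with replacement. Call a draw *spoiled* if it equals or is linked to another draw from its class. In expectation there are $pm^2$ linked cross pairs and at most $2m^2\alpha$ spoiled draws. Deleting a draw loses at most $m$ cross pairs, which proves (a).

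For (b), draw $2m$ nodes from each class. The expected number of spoiled draws is at most $8m^2\alpha\le m/4$. The expected number of unlinked cross pairs is at most $4\beta m^2$. By Markov's inequality, some outcome has at most $m$ spoiled draws and at most $8\beta m^2$ unlinked cross pairs. Keep $m$ unspoiled draws on each side. □

### A.11 Proof of Proposition 8

Each construction starts from a code in which many pairs attain the largest inner product. A small perturbation then breaks these ties in favor of cross-class pairs.

**Proposition 8.** *Let $(f_x)_{x\in\Omega}$ be a finite family in $\mathbb R^s$ with common squared length at least $t$, and partition $\Omega$ into $q\ge2$ blocks. Suppose that $f_x\cdot f_y\le t$ across blocks, and that $f_x\cdot f_y<t$ for distinct $x,y$ in one block. Call $(x,y)\in\Omega^2$ tight if $x=y$ or $f_x\cdot f_y=t$, and let $p_*$ be the fraction of tight pairs.*

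*Then, for all integers $|C|\ge2$ and $n\ge N\ge1$ with $|\Omega|\ge2N$, some graph with $|C|$ classes of size $n$ has $\alpha\le1/N$ and $p\ge p_*$, and is spherical in $\mathbb R^{s+2q}$.*

*Proof.* Assign to the blocks unit vectors $\sigma_b\in\mathbb R^q$ with pairwise inner product $-1/(q-1)$. Assign to the classes distinct unit vectors $u_c\in\mathbb R^2$ whose pairwise inner products lie in $(0,\theta)$, for some $\theta<1$. Let $b(x)$ be the block of $x$. For $\zeta>0$, put
$$\mathbf h_{x,c}=\big(f_x,\ \sqrt\zeta\,u_c\otimes\sigma_{b(x)}\big),\qquad t'=t-\frac{\zeta\theta}{q-1}.$$
Within one class, a pair from different blocks has inner product at most $t-\zeta/(q-1)<t'$. A distinct pair from the same block has inner product $f_x\cdot f_y+\zeta$, which is below $t'$ for small $\zeta$. Between different classes, every tight pair has inner product above $t'$.

Divide each class into $\min\{n,2N\}$ groups of nearly equal size. Each group has at most $n/N$ nodes. Independently for each class $c$, map its groups into $\Omega$ by a uniformly random injection. Give the vector $\mathbf h_{x,c}$ to every node in the group mapped to $x$, and link nodes whose inner product exceeds $t'$.

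Within-class edges occur only inside groups, so $\alpha\le1/N$. Each cross-class pair is mapped to a uniform element of $\Omega^2$, so $\mathbb Ep\ge p_*$. Some outcome therefore has $p\ge p_*$. □

### A.12 Proof of Theorem 1

**Theorem 1.** *Fix $\gamma>0$, and let $0<\beta\le1/2-\gamma$ and $N>0$. Every graph with at least two classes of equal size, $\alpha\le1/N$ and $p\ge1-\beta$ satisfies $\dim(G)=\Omega_\gamma(\Phi(N,\beta))$.*

*Proof.* Since $\Phi(N,\beta)\le N$, we may assume that $N$ is large in terms of $\gamma$. If $\beta\le2^{-10}$, apply Proposition 7(b) with $m=\lfloor N/32\rfloor$. Proposition 4 then gives dimension $\Omega(\Phi(m,8\beta))=\Omega(\Phi(N,\beta))$.

If $\beta>2^{-10}$, then $\Phi(N,\beta)=O(N^{2/3})$. Apply Proposition 7(a) with $m=\lfloor\gamma N/4\rfloor$. By Proposition 3,
$$\Big(\frac12+\frac\gamma2\Big)m^2\le\frac{m^2}2+100d^{3/2}m.$$
Thus $d=\Omega_\gamma(N^{2/3})$. □

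### A.13 Proof of Theorem 2

**Theorem 2.** *For all integers $|C|\ge2$ and $n\ge N\ge1$, and all $0<\beta\le1/2$, some graph with $|C|$ classes of size $n$ has $\alpha\le1/N$ and $p\ge1-\beta$, and is spherical in dimension at most $64\,\Phi(N,\beta)$.*

*Proof.* Apply Proposition 8 to $2N$ zero vectors in singleton blocks, with $s=t=0$. This gives $p=1$ in dimension $4N$. It remains to attain the second term of the minimum defining $\Phi$.

Let $2\le r\le q$ be powers of two. On $\mathbb F_{q^2}$, write $\bar x=x^q$, $\mathrm{Tr}(x)=x+\bar x$ and $\mathrm{Nm}(x)=x\bar x$. Fix a nontrivial additive character $\psi:\mathbb F_q\to\{\pm1\}$ and an additive subgroup $Z\subseteq\mathbb F_q$ of order $r$. For $a\in\mathbb F_{q^2}$, $b\in\mathbb F_q$ and a character $\chi$ of $Z$, define the sign vector
$$f_{a,b,\chi}(x,z)=\chi(z)\,\psi\big(\mathrm{Tr}(a\bar x)+b\,\mathrm{Nm}(x)/z\big),\qquad x\in\mathbb F_{q^2},\ z\in Z\setminus\{0\}.$$
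This gives $q^3r$ vectors in dimension $q^2(r-1)$. The inner product of two of them is the coordinate sum of $f_{a+a',b+b',\chi\chi'}$, so it suffices to compute coordinate sums.

If $b=0$, the sum is $0$ when $a\ne0$. It is $-q^2$ when $a=0$ and $\chi$ is nontrivial.

For $\lambda\in\mathbb F_q^*$, we have
$$\mathrm{Tr}(a\bar x)+\lambda\,\mathrm{Nm}(x)=\lambda\,\mathrm{Nm}(x+a/\lambda)+\mathrm{Nm}(a)/\lambda.$$
The norm takes each nonzero value $q+1$ times, so $\sum_x\psi(\lambda\,\mathrm{Nm}(x))=1-(q+1)=-q$. For $b\neq0$, taking $\lambda=b/z$ shows that the coordinate sum is
$$-q\sum_{z\in Z\setminus\{0\}}\chi(z)\,\psi\big(z\,\mathrm{Nm}(a)/b\big).$$
For given $a$ and $b$, this equals $-q(r-1)$ for exactly one character $\chi$, and equals $q$ for all the others.

Proposition 8 thus applies with $t=q$ and with blocks indexed by $b$. It gives
$$p\ge(1-1/q)(1-1/r)\ge1-2/r$$
in dimension $q^2(r-1)+2q\le q^2r$, provided that $q^3r\ge2N$.

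Let $r$ be the least power of two with $r\ge2/\beta$. Let $q$ be the least power of two with $q\ge r$ and $q^3r\ge2N$. Then
$$q^2r\le\max\{r^3,\ 4(2N)^{2/3}r^{1/3}\}\le64\max\{\beta^{-3},N^{2/3}\beta^{-1/3}\}.\qquad\square$$

### A.14 Proof of Theorem 3

**Theorem 3.** *For all integers $|C|\ge2$ and $n\ge N\ge1$, some graph with $|C|$ classes of size $n$ has $\alpha\le1/N$ and $p\ge\frac12+\frac1{24}N^{-1/4}$, and is spherical in dimension at most $32\sqrt N$.*

*Proof.* Let $s$ be the least power of four with $s\ge16$ and $s^2\ge4N$. Then $s\le16\sqrt N$. There are $s/2+1$ orthonormal bases of $\mathbb R^s$ such that vectors from different bases have inner product $\pm s^{-1/2}$ (Cameron & Seidel, 1973; Calderbank et al., 1997).

Take a vector $v$ from one basis, and use the other $s/2$ bases as blocks. Choose signs so that each of their vectors has inner product $s^{-1/2}$ with $v$. Each block then sums to $\sqrt s\,v$, so the mean inner product between two blocks is $1/s$. Hence a fraction $\frac12+\frac1{2\sqrt s}$ of these inner products equal $t=s^{-1/2}$. Proposition 8 gives dimension $2s$ and
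$$p\ge\Big(1-\frac2s\Big)\Big(\frac12+\frac1{2\sqrt s}\Big)\ge\frac12+\frac1{6\sqrt s}.\qquad\square$$

Thus Theorem 1 fails for $\gamma=0$. Taking $|C|=2$ and $n=N$ also shows that the constant $1/8$ in Proposition 3 is optimal, and that its error term has the right order for this family.

### A.15 Proof of Theorem 4

**Theorem 4.** *There is an absolute constant $c>0$ such that, for fixed $p_0\in(0,1]$, every graph with at least two classes of equal size, $\alpha\le1/N$ and $p\ge p_0$ satisfies*
$$\dim(G)=\Omega_{p_0}\big(N^{c/\log^2(2/p_0)}\big).$$
*Conversely, for all integers $k\ge1$, $|C|\ge2$ and $n\ge N\ge1$, some graph with $|C|$ classes of size $n$ has $\alpha\le1/N$ and $p\ge1/(2\cdot k!)$, and is spherical in dimension $O_k(N^{2/(k+1)})$.*

*Proof.* We may assume that $N$ is large. Proposition 7(a) with $m=\lfloor p_0N/4\rfloor$ gives an induced bipartite subgraph with $\nu\le2m$ nodes and at least $p_0m^2/2$ edges. Hence $\nu=\Omega_{p_0}(N)$, and Proposition 6 with $\mu=p_0/8$ gives the lower bound.

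The converse adapts the construction of Karthik & Manurangsi (2019). Let $q$ be the least power of two with $q\ge2k^2$ and $q^{k+1}\ge2N$. Represent each polynomial of degree at most $k$ over $\mathbb F_q$ by the indicator vector of its graph in $\mathbb F_q^2$. Form blocks according to the coefficient of $x^k$.

Inner products are at most $k$ across blocks, and at most $k-1$ for distinct polynomials in one block. The fraction of pairs with inner product $k$ is $(q-1)\binom qk/q^{k+1}\ge1/(2\cdot k!)$. Proposition 8 with $t=k$ gives dimension $q^2+2q$. □

### A.16 Proof of Corollary 1

Because Theorem 1 holds for every graph, it also applies to the graph that an imperfect model predicts.

**Corollary 1.** *Fix $\gamma>0$, and let $0<\beta\le1/2-\gamma$ and $0\le\delta\le1/2$. The least dimension in which thresholded inner products recover the edges of $K_{n,n}$ with recall at least $1-\beta$ and precision at least $1-\delta$ is*
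$$\Theta_\gamma\big(\Phi(\min\{n,1/\delta\},\beta)\big),$$
*where $1/0=\infty$.*

*Proof.* The embedding reconstructs the predicted graph exactly. For that graph, $p$ is the recall and $1-\rho$ is the precision. By (1), $\alpha\le1/n+2\delta$, so Theorem 1 gives the lower bound.

For the upper bound, use Theorem 2 with $|C|=2$ and $N=\min\{n,\lceil2/\delta\rceil\}$. If $N=n$, then (1) gives $\rho=0$. Otherwise it gives $\rho\le\alpha/p\le\delta$. □

## B Discussion

### B.1 GRNN and NORF

The GRNN paper's bounds for GCN and GIN grow with the maximum degree and are compatible with ours. Its degree-free $O(\log|V|)$ conclusion is not. In the proof of its Theorem 3, the signal of a linked pair is written as $2(1+\epsilon)$, whereas expanding the product gives $(1+\epsilon)(w_i+w_j)$. Small aggregation weights therefore weaken the signal as well as the noise.

Theorem 4 shows that no choice of features, depth or aggregation achieves logarithmic dimension on balanced bipartite graphs of fixed positive density. By contrast, a disjoint union of cliques, one per class, has $\rho=1$ and is spherical in the plane. Our bounds concern dense graphs and dense induced subgraphs. They do not contradict experiments on sparse benchmarks.

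### B.2 Dot Product Dimension and Sphericity

Fiduccia et al. (1998) show that $K_{n,n}$ has dot product dimension $n$, and Reiterman et al. (1989) prove a linear lower bound for most graphs. Peysakhovich & Bottou (2021) and Chanpuriya et al. (2021) identify heterophily as a weakness of positive semidefinite scores and propose indefinite decoders. Our bounds do not apply to those decoders.

The closest lower bound we know is due to Bilu & Linial (2005). A dense regular graph of bounded diameter has sphericity $\Omega(|V|/(\lambda_2+1))$, where sphericity is the least dimension of a representation by thresholded Euclidean distances. Such a representation can be moved onto a large sphere in one more dimension, so our lower bounds also hold for sphericity.

A regular bipartite graph with sides of size $n$ and density $1-\beta\ge1/2$ has $\lambda_2\ge\sqrt{\beta(1-\beta)n}$, by the trace of its squared adjacency matrix. Their bound therefore gives at most order $\sqrt{n/\beta}$ on these graphs. Theorem 1 raises $n^{1/2}$ to $n^{2/3}$ for fixed $\beta<1/2$, and raises $n^{2/3}$ to $n$ at $\beta=n^{-1/3}$. It needs no regularity or spectral assumption.

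In the other direction, Karthik & Manurangsi (2019) use Reed–Solomon codes to build bipartite graphs with $n^{2-\varepsilon}$ edges in polylogarithmic dimension. Theorem 4 shows that this is impossible at constant density. We do not determine the optimal exponent for fixed densities $p\le1/2$.

### B.3 Spherical Codes and Eigenvalues

The cubic polynomial in Proposition 1 comes from the linear programming method of Levenshtein (1979). Balla (2023) proved that spherical codes with inner products at most $o(d^{-2/3})$ have at most $(2+o(1))d$ points. The breakpoints of $\Phi$ correspond to those in the second-eigenvalue bounds of Räty, Sudakov & Tomon (2023), whose use of triangle counts suggested Proposition 1(b). Those results concern a single code or a regular adjacency matrix. Proposition 2 is what makes such arguments available for two interacting sets with arbitrary norms and thresholds.

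The centering step follows the idea of the conformal barycenter (Douady & Earle, 1986), with a cutoff added to control the norms. Proposition 5 develops the tensor argument behind the inequality of Sidelnikov (1974). The cut in Proposition 6 is the hyperplane rounding of Goemans & Williamson (1995). The vectors in Theorem 2 are a variant of classical codes from elliptic quadrics and the maximal arcs of Denniston (1969), and we claim no novelty for them as codes.
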